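# The optimal dimension of spectral representations in network MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for network Markov decision processes (MDPs) start from features that approximately factorize the transition kernel of a $\kappa$-hop neighborhood. We ask how many such features are needed. Let $N$ be the size of the neighborhood and $\mathcal I$ the mutual information carried by one of its transitions. For Gaussian or low-rank local dynamics with $1\ll\mathcal I\ll N$, under a mild concentration assumption, the answer is
$$\exp\big((1+o(1))\,\mathcal I\log(N/\mathcal I)\big)$$
for every fixed $L^1$ error below one. Explicit polynomial features attain this count, and the lower bound applies to arbitrary features. The previous random-feature bound is $\exp(\Omega(\sqrt{N\mathcal I}))$, an order that we show is unavoidable for nonnegative features. For linear Gaussian networks at any fixed noise level, we prove that the optimal exponent lies strictly between the mutual information and Wyner's common information.

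## 1 Introduction

Network MDPs describe agents on a graph whose next states depend only on the states and actions of their neighbors. Under the exponential decay property [2], the local $Q$-function of an agent is nearly determined by its $\kappa$-hop neighborhood. Ren, Zhang, Dai and Li [1] combined this fact with linear MDP methods [3] to handle continuous spaces. Their algorithm takes as input $m$ features that factorize the $\kappa$-hop transition kernel up to a small $L^1$ error. Its memory and running time grow with $m$.

Two explicit constructions are given in [1]. For local kernels of finite rank, a tensor product gives an exact factorization whose size is exponential in $N$. For Gaussian dynamics, tilted random Fourier features give an approximate factorization, with an exponential prefactor in the feature count. The recent analysis of Wang, Dai, Yu and Ren [4] retains a prefactor of the same kind. We know of no matching lower bound for either construction.

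More is understood about *nonnegative* factorizations, which correspond to latent-variable models. For independent, identical coordinates, their optimal exponent is Wyner's common information [5, 6, 7]. Spectral features may be negative, so that theory gives no lower bound for them. For exact factorizations of specially constructed kernels, signs can save an exponential factor [8].

Lower bounds for signed approximations often pass through polynomial degree. This works for entrywise uniform error [9], and for statistical query lower bounds based on $L^1$ degree under Gaussian measure [10]. Approximate rank in $L^1$ is more delicate, because the approximant may be very large on a small set. Even Walsh–Hadamard matrices have unexpectedly low rank in this sense [11, 12]. This leaves the following question:

> *What is the smallest number of spectral features that approximately factorize the $\kappa$-hop kernel of a network MDP?*

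**Our contribution.** We determine the exponent, including its leading constant, when each agent carries a weak signal and the neighborhood as a whole carries a strong one (Theorem 1). The answer depends on the graph and the dynamics only through $N$ and $\mathcal I$.

| Representation | Logarithm of the number of features |
|---|---|
| Tensor product [1] | $\Theta(N)$ |
| Random-feature bound [1], for any tilt | $\Omega(\sqrt{N\mathcal I})$ |
| Best nonnegative factorization (Theorem 3a) | $\Theta(\sqrt{N\mathcal I})$ |
| **Best spectral factorization (Theorem 1)** | $(1+o(1))\,\mathcal I\log(N/\mathcal I)$ |
| Features that only fit Bellman backups (Theorem 3b) | at most $(1+o(1))\,\mathcal I+\log N$ |

We then use Theorem 1 to treat linear Gaussian networks at every noise level (Theorem 2). There, signs always save an exponential factor over Wyner's exponent, but never reach the mutual information.

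**Notations.** Logarithms are natural, and $\mathrm i=\sqrt{-1}$. For functions, $\|\cdot\|_p$ and the bilinear pairing $\langle g,h\rangle=\int gh\,dq$ refer to the measure $q$ defined below. For signed measures, $\|\cdot\|_1$ is the total variation norm, and "dist" always refers to $\|\cdot\|_1$. An unlabelled norm is Euclidean or spectral. Positive constants $c,C$ depend only on parameters declared fixed.

## 2 Problem Setup and Preliminaries

**The $\kappa$-hop kernel.** Fix an agent $i$ and label the members of its $\kappa$-hop neighborhood $N_i^\kappa$ by $j=1,\dots,N$. Write
$$z=(s_{N_i^{\kappa+1}},a_{N_i^{\kappa+1}}),\qquad y=s'_{N_i^\kappa}.$$
Given $z$, the next state $y$ has law $P_z=\prod_jP_j(\cdot\mid s_{N_j},a_{N_j})$. We draw $z$ from a data distribution $\nu$ and put $\mathcal I=I(z;y)$.

**Definition 1.** For $\epsilon\in(0,1)$, let $m(\epsilon)$ be the least $m$ for which there are functions $\hat\phi_\ell$ and finite signed measures $\hat\mu_\ell$ with
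$$\mathbb E_{z\sim\nu}\Big\|P_z-\sum_{\ell=1}^m\hat\phi_\ell(z)\hat\mu_\ell\Big\|_1\le\epsilon. \tag{1}$$
Let $m_+(\epsilon)$ be the same minimum over nonnegative $\hat\phi_\ell$ and $\hat\mu_\ell$.

Condition (1) is the hypothesis on the features in [1]. It makes the Bellman backup $z\mapsto\int U\,dP_z$ of every $|U|\le1$ linear in $\hat\phi$, up to mean error $\epsilon$. Equivalently, $m(\epsilon)$ is the least dimension of a linear space $V$ of measures with $\mathbb E\operatorname{dist}(P_z,V)\le\epsilon$.

**Local dynamics.** We treat both classes of dynamics in [1]. In each, agent $j$ has a signal $f_j(s_{N_j},a_{N_j})\in\mathbb R^d$. We write $f=(f_j)_j\in\mathbb R^D$, where $D=Nd$.

- **(G) Gaussian dynamics.** After centering and rescaling, $P_z=\mathcal N(f(z),I_D)$. We set $q=\mathcal N(0,I_D)$ and $\mu(y)=y$.
- **(R) Low-rank dynamics.** Here $P_j(dy_j\mid z)=(1+f_j(z)^\top\mu_j(y_j))\,q_j(dy_j)$, where $\mu_j$ has mean zero and identity covariance under the probability measure $q_j$. We set $q=\prod_jq_j$ and $\mu=(\mu_j)_j$.

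Class (R) is a normal form for local kernels of rank $d+1$ with bounded densities relative to $q_j=\mathbb E_\nu P_j$. One takes $(1,\mu_j)$ to be an orthonormal basis for the span of those densities.

In both classes we write $L_z=dP_z/dq$. Discarding singular parts, we may assume $V\subset L^1(q)$. Define the total and per-agent signal strengths by
$$v=\mathbb E\|f\|^2,\qquad\lambda=v/N.$$

**Assumption 1.** For a constant $\Lambda\ge1$:

- (a) $\mathbb E e^{u^\top f}\le e^{\Lambda\lambda\|u\|^2}$ for all $u\in\mathbb R^D$.
- (b) $\operatorname{Var}\|f\|^2\le\Lambda N\lambda^2$.
- (c) In class (R), $\|f_j\|\le\Lambda\sqrt\lambda$ and $\|\mu_j\|\le\Lambda$ everywhere.

**Example 1.** Let the graph have bounded degree and let $\nu$ be a product over agents. Let the $f_j$ be arbitrary centered functions with $\|f_j\|=O(\sqrt\lambda)$. Then (a) follows from the bounded-differences inequality. Part (b) holds because each $f_j$ is independent of all but boundedly many others. No linearity, smoothness or homogeneity is needed.

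**The weak-signal limit.** By this we mean any sequence of instances satisfying Assumption 1, with $d,\Lambda,\epsilon$ fixed, along which
$$\lambda\to0\quad\text{and}\quad v\to\infty.$$
The two rates are unrelated. By (b), $\|f\|^2=(1\pm N^{-1/4})v$ with probability $1-o(1)$.

## 3 Low-order spectral representations of the $\kappa$-hop kernel

We embed $L_z$ in a family with a complex signal strength $w$. In classes (G) and (R) respectively, let
$$L_{z,w}(y)=e^{wf^\top y-w^2\|f\|^2/2},\qquad L_{z,w}(y)=\prod_j\big(1+wf_j^\top\mu_j(y_j)\big).$$
Thus $L_{z,1}=L_z$. Expand $L_{z,w}=\sum_{n\ge0}w^ne_n(z)$.

The coefficient $e_n(z)$ is a homogeneous polynomial of degree $n$ in $f(z)$, with values in a space $\mathcal H_n\subset L^2(q)$. In class (G), $\mathcal H_n$ is spanned by the Hermite polynomials of total degree $n$. In class (R), it is spanned by products of one coordinate of $\mu_j$ from each of $n$ distinct agents. The spaces $\mathcal H_n$ are mutually orthogonal.

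This is the expansion used for low-degree likelihood ratios [13]. We damp its terms before truncating it. Put $\tau=0$ in class (G) and $\tau=\sup_{j,z,y}|f_j^\top\mu_j|$ in class (R).

**Lemma 1 (Damped polynomial features).** *Let $\tau<1/2$, $\eta\in(0,1]$ and $\bar v>0$, and let $k\ge(1+\eta)\bar v/2$ be an integer. Define*
$$\hat L_z=\sum_{n=0}^kc_n\,e_n(z),\qquad c_n=\Pr\big[n+2\,\mathrm{Poisson}(\bar v/4)\le k\big].$$
*For every $z$ with $\|f(z)\|^2\le(1-2\tau)\bar v$,*
$$\|L_z-\hat L_z\|_1\le\frac3\eta\,e^{-\eta^2\bar v/12}.$$
*The features of $\hat L_z$ are the monomials of degree at most $k$ in $f(z)$. There are $\binom{D+k}{k}$ of them.*

*Proof.* We claim that $\|L_{z,w}\|_1\le e^{\bar v(\operatorname{Im}w)^2/2}$ for $|w|\le2$. In class (G), the norm equals $e^{\|f\|^2(\operatorname{Im}w)^2/2}$. In class (R), apply
$$|1+wh|\le1+h\operatorname{Re}w+\frac{h^2(\operatorname{Im}w)^2}{2(1-2\tau)}$$
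to each $h=f_j^\top\mu_j$, and use independence.

Consider the $L^1$-valued entire function $A(w)=e^{\bar v(w^2-1)/4}L_{z,w}$. On the circle $|w|=R:=\sqrt{1+\eta}$, the claim gives
$$\|A(w)\|_1\le e^{\bar v(|w|^2-1)/4}=e^{\eta\bar v/4}.$$
We have $A(1)=L_z$, and the degree-$k$ Taylor polynomial of $A$ equals $\hat L_z$ at $w=1$. By Cauchy's estimate, the error is at most $e^{\eta\bar v/4}R^{-k}/(R-1)$. Now use $R-1\ge\eta/3$ and $(1+\eta)\log(1+\eta)-\eta\ge\eta^2/3$. ∎

Like the random features of [1], these features require knowledge of $f$. They are deterministic and independent of the policy. If $(1-2\tau)\bar v\ge\sup_z\|f\|^2$, the bound holds for every data distribution at once.

## 4 Lower bounds and main results

### 4.1 From few features to low degree

Arbitrary features need not be polynomial or bounded. The first lemma, a consequence of Lewis's change of density [14], controls their size. We defer all remaining proofs to the Appendix.

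**Lemma 2 (Change of density).** *For every $m$-dimensional $V\subset L^1(q)$, there is a probability density $\omega$ with the following properties.*

1. *Every $B\in V$ satisfies $|B|\le m\|B\|_1\,\omega$.*
2. *For every measurable set $A$ and integer $r\ge1$, there is a space $V_A$ of dimension at most $r$ such that, with $\omega(A)=\int_A\omega\,dq$,*
$$\operatorname{dist}(B\mathbf 1_A,V_A)\le\frac{m\,\omega(A)}{\sqrt r}\|B\|_1\quad\text{for all }B\in V.$$

The next two lemmas concern the weak-signal limit. Fix $\eta\in(0,1/4)$ and set $k=\lfloor(1-3\eta)v/2\rfloor$.

**Lemma 3 (Few features force low degree).** *Let $\mathcal Z$ be a set on which $\|f\|^2\le2v$. Let $B_z$, $z\in\mathcal Z$, lie in a space of dimension $m\le\lambda^{-(1-4\eta)v/2}$, with $\|B_z\|_1\le2$ and $\|B_z\|_\infty\le\lambda^{-v}$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal Z}\sum_{n>k}|\langle B_z,e_n(z)\rangle|\Big]\to0.$$

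**Lemma 4 (Low degree cannot approximate).** *Suppose that $z$ and $B$ satisfy $\|f(z)\|^2\sim v$, $\|B\|_\infty\le\lambda^{-v}$ and $\sum_{n>k}|\langle B,e_n(z)\rangle|\to0$. Then $\liminf\|B-L_z\|_1\ge1$.*

Lemma 3 says that $w\mapsto\langle B_z,L_{z,w}\rangle$ is essentially a polynomial of degree $k$, whatever the features are. Lemma 4 holds because such a polynomial cannot oscillate fast enough along the imaginary axis. Its proof uses a restricted-range inequality in the spirit of Mhaskar and Saff [15].

### 4.2 Main result

**Theorem 1.** *In the weak-signal limit, for both classes of dynamics and every fixed $\epsilon\in(0,1)$, we have $\mathcal I\sim v/2$ and*
$$\log m(\epsilon)=(1+o(1))\;\mathcal I\log\frac N{\mathcal I}.$$

So an asymptotically optimal representation couples about $\mathcal I$ agents at a time, one for each nat of information. The local rank does not affect the leading term.

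The threshold is sharp. If $\log m$ is smaller by any fixed fraction, the best error tends to $1$, which is the error of the zero approximation. The theorem also covers a small fixed $\lambda$ with $N\to\infty$: the cost is then $(\frac12+o_{\lambda\to0}(1))\lambda\log(1/\lambda)$ nats per agent.

### 4.3 Linear networks at every noise level

Consider class (G) with $f\sim\mathcal N(0,\Sigma)$, without Assumption 1. This arises from linear dynamics with Gaussian data, such as the thermal control model in [1]. Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $\Sigma$. The mutual information and Wyner's common information [7] are
$$\mathcal I=\tfrac12\sum_n\log(1+\sigma_n),\qquad\mathcal C=\sum_n\operatorname{arsinh}\sqrt{\sigma_n}.$$

**Theorem 2.** *For all $\beta,\epsilon\in(0,1)$, there are $c>0$ and $D_0$ with the following property. If $D\ge D_0$ and at least $\beta D$ eigenvalues of $\Sigma$ are at least $\beta$, then*
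$$\mathcal I+cD\;\le\;\log m(\epsilon)\;\le\;\mathcal C-cD.$$

Both bounds condition on an auxiliary variable that leaves only a weak signal $\lambda$. By Theorem 1, this remainder costs about $\frac\lambda2\log\frac1\lambda$ per coordinate. That is far above its mutual information, about $\lambda/2$, and far below its common information, about $\sqrt\lambda$. The auxiliary variable in the upper bound is the one used for relaxed common information by Gastpar and Sula [16].

### 4.4 Comparison with other notions of representation

**Theorem 3.** *In the weak-signal limit, the following hold.*

- *(a) $\log m_+(\epsilon)=\Theta(\sqrt{N\mathcal I})$.*
- *(b) There are a set $\mathcal Z$ with $\nu(\mathcal Z)\to1$ and a feature map $\phi$ of dimension at most $Ne^{(1+o(1))\mathcal I}$ such that every measurable $|U|\le1$ satisfies*
$$\inf_\theta\sup_{z\in\mathcal Z}\Big|\int U\,dP_z-\phi(z)^\top\theta\Big|\le\epsilon.$$

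Part (a) extends the order given by Wyner's theory to dependent inputs and vanishing signals. Part (b) is a standard dimension reduction. It shows that the logarithm in Theorem 1 is the price of factorizing the kernel, and is not a lower bound for $Q$-functions.

For example, take $\mathcal I=\log N$. Then $N^{2+o(1)}$ features fit all Bellman backups. An approximate linear MDP needs $N^{(1+o(1))\log N}$ features, and a latent-variable model needs $\exp(\Theta(\sqrt{N\log N}))$.

## 5 Conclusion

We found the optimal exponent for spectral factorizations of the $\kappa$-hop kernel in the weak-signal limit, together with explicit features that attain it. At a fixed noise level, Theorem 2 separates this exponent from both classical information measures, but does not give its exact value. We have also not studied the conditioning of least-squares critics built on these features.

## Appendix

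### A.1 Helper results

**Overlaps.** With $f'=f(z')$, direct integration in classes (G) and (R) gives, respectively,
$$\langle L_{z,w},L_{z'}\rangle=e^{wf^\top f'},\qquad\langle L_{z,w},L_{z'}\rangle=\prod_j(1+wf_j^\top f'_j). \tag{2}$$
In particular $\|L_z\|_2^2\le e^{\|f\|^2}$. By Cauchy–Schwarz,
$$P_z(A)\le e^v\sqrt{q(A)}\quad\text{whenever }\|f(z)\|^2\le2v. \tag{3}$$

**Quadratic forms.** Suppose $\mathbb Ee^{u^\top X}\le e^{\theta\|u\|^2}$ for all $u$. If $S\succeq0$ and $8\theta\|S\|\le1$, then
$$\mathbb Ee^{X^\top SX}\le e^{4\theta\operatorname{tr}S}. \tag{4}$$
Indeed, for an independent standard Gaussian $g$, the left side equals $\mathbb Ee^{g^\top\sqrt{2S}X}\le\det(I-4\theta S)^{-1/2}$. Now use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

**Soft covering** (cf. [5, 17]). Let $(W,X)$ be jointly distributed, let $p_0$ be a probability measure with $P_{W\mid X}\ll p_0$, and put $\imath(w,x)=\log\frac{dP_{W\mid X=x}}{dp_0}(w)$. For every $M$ and $t$, there are $w_1,\dots,w_M$ with
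$$\mathbb E_X\Big|\frac1M\sum_{\ell=1}^Me^{\imath(w_\ell,X)}-1\Big|\le2\Pr[\imath(W,X)>t]+\sqrt{e^t/M}. \tag{5}$$
To see this, draw the $w_\ell$ independently from $p_0$. The part of each summand with $\imath>t$ has mean $\Pr[\imath(W,X)>t]$. The remaining part has variance at most $e^t$ given $X$.

### A.2 Proof of Lemma 2

Lewis's theorem [14] provides a probability density $\omega$ such that all members of $V$ vanish where $\omega=0$, and $V/\omega$ has an orthonormal basis $x_1,\dots,x_m$ in $L^2(\omega\,dq)$ with $\sum_\ell x_\ell^2=m$.

Let $x=B/\omega$, and let $|x|_\omega$ denote its norm in $L^2(\omega\,dq)$. Then $\|x\|_\infty\le\sqrt m\,|x|_\omega$ and $|x|_\omega^2\le\|B\|_1\|x\|_\infty$. Hence $|x|_\omega\le\sqrt m\|B\|_1$ and $\|x\|_\infty\le m\|B\|_1$. This proves part 1.

The quadratic form $x\mapsto\int_Ax^2\omega\,dq$ on $V/\omega$ has trace $m\omega(A)$. Let $E$ be the span of its top $\min(r,m)$ eigenvectors, and let $x^\perp$ be the component of $x$ orthogonal to $E$. Then
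$$\int_A|x^\perp|\,\omega\,dq\le\sqrt{\omega(A)}\sqrt{m\omega(A)/r}\;|x|_\omega\le\frac{m\,\omega(A)}{\sqrt r}\|B\|_1.$$
Take $V_A=\mathbf 1_A\,\omega E$. ∎

### A.3 Proof of Lemma 3

**Step 1: the size of each level.** For $g\in\mathcal H_n$ and $p\ge2$,
$$\|g\|_p\le(2\Lambda\sqrt p)^n\|g\|_2. \tag{6}$$
For Gaussian and Rademacher polynomials of degree $n$, hypercontractivity gives the factor $(p-1)^{n/2}$ [18, Chapters 9 and 11]. This covers class (G).

In class (R), write $g=\sum_{|S|=n}g_S$ according to the set $S$ of agents involved. Cauchy–Schwarz gives $|g_S|\le\Lambda^n\|g_S\|_2$. For centered $X$ and an independent uniform sign $\varepsilon$, symmetrization gives $\|a+X/2\|_p\le\|a+\varepsilon X\|_p$. Applying this one agent at a time,
$$2^{-n}\|g\|_p\le\Big\|\sum_Sg_S\prod_{j\in S}\varepsilon_j\Big\|_p.$$
The Rademacher inequality, conditionally on $y$, now gives (6).

Take $p=\log(1/\lambda)$, with conjugate exponent $p'$. Then $\|B_z\|_{p'}\le\|B_z\|_1^{1/p'}\|B_z\|_\infty^{1/p}\le2e^v$. Let $\Pi_n$ be the orthogonal projection onto $\mathcal H_n$. By Hölder's inequality and (6),
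$$\|\Pi_nB_z\|_2\le2e^v(2\Lambda\sqrt p)^n. \tag{7}$$

**Step 2: the vectors $e_n(z)$ are spread out.** Let $K_n=\mathbb E[\mathbf 1_{\mathcal Z}\,e_n(z)\otimes e_n(z)]$. For independent $z,z'$,
$$\|K_n\|_{\rm HS}^2=\mathbb E\big[\mathbf 1_{\mathcal Z}(z)\mathbf 1_{\mathcal Z}(z')\langle e_n(z),e_n(z')\rangle^2\big].$$
On the circle $|w|=\lambda^{-1/2}$, formula (2) and Assumption 1(c) give
$$\Big|\sum_nw^n\langle e_n(z),e_n(z')\rangle\Big|^2\le\exp\big(2\operatorname{Re}(w)f^\top f'+\Lambda^4v\big).$$
For $z'\in\mathcal Z$, Assumption 1(a) bounds the expectation of the right side over $z$ by $e^{(8\Lambda+\Lambda^4)v}$. Averaging over the circle and using Parseval's identity yields
$$\|K_n\|_{\rm HS}^2\le\lambda^ne^{Cv}.$$

**Step 3: conclusion.** Let $Q_n$ be the orthogonal projection onto the span of the functions $\Pi_nB_z$. Its rank is at most $m$, so
$$\mathbb E\big[\mathbf 1_{\mathcal Z}\|Q_ne_n(z)\|_2^2\big]=\operatorname{tr}(Q_nK_n)\le\sqrt m\,\|K_n\|_{\rm HS}.$$
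Since $\langle B_z,e_n(z)\rangle=\langle\Pi_nB_z,Q_ne_n(z)\rangle$, estimate (7) gives
$$\mathbb E\big[\mathbf 1_{\mathcal Z}|\langle B_z,e_n(z)\rangle|\big]\le e^{Cv}m^{1/4}\big(2\Lambda\sqrt p\,\lambda^{1/4}\big)^n.$$
The sum over $n>k$ is at most $2e^{Cv}(2\Lambda\sqrt p)^{v/2}\lambda^{\eta v/8}$. This tends to zero because $p=\log(1/\lambda)$. ∎

### A.4 Proof of Lemma 4

Suppose that $\|B-L_z\|_1\le\epsilon'<1$ along a subsequence. Put $\bar v=(1+\eta)v$ and
$$G(u)=\sum_{n\le k}\langle B,e_n(z)\rangle(\mathrm iu)^n.$$
By hypothesis, $G(u)=\langle B,L_{z,\mathrm iu}\rangle+o(1)$ uniformly for $u\in[-1,1]$.

**Step 1: $G$ oscillates quickly.** We claim that, uniformly on $[-1,1]$,
$$|G(u)-\langle L_z,L_{z,\mathrm iu}\rangle|\le\epsilon'e^{\bar vu^2/2}+o(1). \tag{8}$$
In class (G), this follows from $|L_{z,\mathrm iu}|=e^{u^2\|f\|^2/2}$.

In class (R), $|L_{z,\mathrm iu}|\le e^{u^2H/2}$, where $H=\sum_j(f_j^\top\mu_j)^2$. Under $q$, the variable $H$ has mean $\|f\|^2$ and independent summands in $[0,\Lambda^4\lambda]$. Hoeffding's inequality gives $q(H>\bar v)\le e^{-cN}$. This event contributes $o(1)$, because everywhere
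$$|B-L_z|\,|L_{z,\mathrm iu}|\le\big(\lambda^{-v}+e^{\Lambda^2N\sqrt\lambda}\big)e^{\Lambda^4v/2}=e^{o(N)}.$$
This proves (8).

Define
$$F(t)=G(t/\sqrt{\bar v})\,e^{-t^2/2},\qquad T=\sqrt{(1-2\eta)v},\qquad\xi_0=\|f\|^2/\sqrt{\bar v}.$$
Note that $\xi_0-T\ge c\sqrt v$. By (2), $|\langle L_z,L_{z,\mathrm iu}\rangle|\le e^{\bar vu^2/2}$. At $u=t/\sqrt{\bar v}$ with $t$ fixed, the same pairing equals $e^{\mathrm i\xi_0t+O(\lambda)}$. Thus (8) gives $|F|\le3$ on $[-T,T]$, and
$$\limsup\big|F(t)e^{-\mathrm i\xi_0t}-e^{-t^2/2}\big|\le\epsilon'\quad\text{for each fixed }t. \tag{9}$$

**Step 2: the frequencies of $F$ are essentially at most $T$.** Let $h_n$ be the orthonormal Hermite functions on $\mathbb R$. Both $F$ and its unitary Fourier transform $\hat F$ lie in the span of $h_0,\dots,h_k$. For $0<s<1$, Mehler's formula states that
$$\sum_{n\ge0}s^nh_n(t)^2=\frac1{\sqrt{\pi(1-s^2)}}\exp\Big(-\frac{1-s}{1+s}t^2\Big).$$
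We have $2k\le T^2-\eta v$, and $\log(1/s)\sim2\frac{1-s}{1+s}$ as $s\to1$. So a fixed $s$ close enough to $1$ gives
$$\int_{|t|>T}\sum_{n\le k}h_n(t)^2\,dt\le Cs^{-k}e^{-\frac{1-s}{1+s}T^2}\le Ce^{-cv}.$$
By Cauchy–Schwarz, each of $F$ and $\hat F$ has at most a fraction $Ce^{-cv}$ of its squared $L^2(\mathbb R)$ norm outside $[-T,T]$. Since $|F|\le3$ inside, their common norm is $O(v^{1/4})$. Their norms outside $[-T,T]$ are therefore $o(1)$.

**Step 3: contradiction.** Let $\chi$ be the density of $\mathcal N(0,\delta^2)$, with $\delta>0$ fixed. By Step 2 and $\xi_0-T\ge c\sqrt v$,
$$J:=\int F(t)e^{-\mathrm i\xi_0t}\chi(t)\,dt=\frac1{\sqrt{2\pi}}\int\hat F(\xi)e^{-\delta^2(\xi-\xi_0)^2/2}\,d\xi\longrightarrow0.$$
In the first integral, the region $|t|>T$ contributes $o(1)$. On $[-T,T]$, the reverse Fatou lemma and (9) apply. They give
$$\limsup|J-(1+\delta^2)^{-1/2}|\le\epsilon'.$$
This is impossible for small $\delta$. ∎

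### A.5 Proof of Theorem 1

**Mutual information.** Let $\bar P=\mathbb EP_z$. Then $\mathcal I=\mathbb E\,\mathrm{KL}(P_z\|q)-\mathrm{KL}(\bar P\|q)$. Expanding $(1+h)\log(1+h)$ in class (R) gives
$$\mathrm{KL}(P_z\|q)=(1+O(\tau))\|f\|^2/2,$$
and this is exact in class (G). By Jensen's inequality, (2), Assumption 1(a) and (4),
$$\mathrm{KL}(\bar P\|q)\le\log\mathbb E\langle L_z,L_{z'}\rangle\le\log\mathbb Ee^{\Lambda\lambda\|f\|^2}\le4\Lambda^2\lambda^2D=o(v).$$
So $\mathcal I\sim v/2$. It remains to show that $\log m(\epsilon)\sim\frac v2\log\frac1\lambda$.

**Upper bound.** Apply Lemma 1 with $\bar v=(1+\eta)v$ and $k=\lceil(1+\eta)^2v/2\rceil$. Its condition on $z$ holds with probability $1-o(1)$, and we set the features to zero elsewhere. The mean error tends to zero, and
$$\log\binom{D+k}k\le k\log\frac{e(D+k)}k\sim(1+\eta)^2\,\frac v2\log\frac1\lambda.$$
Now let $\eta\to0$.

**Lower bound.** Suppose that $m(\epsilon)\le\lambda^{-(1-4\eta)v/2}$ along a subsequence, for some $\eta\in(0,1/4)$. Let $B^0_z\in V$ be the approximants in (1), and fix $\epsilon_1\in(\epsilon,1)$. By Markov's inequality, the set
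$$\mathcal Z=\big\{z:\|B_z^0-L_z\|_1\le\epsilon_1,\ \ |\|f\|^2-v|\le N^{-1/4}v\big\}$$
has probability bounded away from zero.

Take $\omega$ from Lemma 2, and set $A=\{\omega\le e^{3v}\}$ and $B_z=B_z^0\mathbf 1_A$. Then $q(A^c)\le e^{-3v}$. For $z\in\mathcal Z$, estimate (3) and Lemma 2 give
$$\|B_z-L_z\|_1\le\epsilon_1+e^{-v/2},\qquad\|B_z\|_1\le2,\qquad\|B_z\|_\infty\le2m(\epsilon)e^{3v}\le\lambda^{-v}.$$
By Lemma 3, we can choose $z\in\mathcal Z$ with $\sum_{n>k}|\langle B_z,e_n(z)\rangle|\to0$, where $k$ is as in Section 4.1. Lemma 4 then contradicts $\epsilon_1<1$. ∎

### A.6 Proof of Theorem 2

The number $m(\epsilon)$ depends only on the law of $f$, so we write $P_f=\mathcal N(f,I)$. Order the eigenvalues decreasingly and put $D_1=\lceil\beta D\rceil$. Fix $\epsilon<\epsilon_1<\epsilon_2<1$.

Let $m_0(\delta)$ be the feature count at error $\delta$ for the reference instance $f\sim\mathcal N(0,\lambda I_{D_1})$. This instance satisfies Assumption 1 with $d=1$ and $\Lambda=2$. By Theorem 1, for every sufficiently small fixed $\lambda$ and all large $D$,
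$$\tfrac13D_1\lambda\log\tfrac1\lambda\le\log m_0(\delta)\le D_1\lambda\log\tfrac1\lambda,\qquad\delta\in\{\epsilon/2,\epsilon_2\}. \tag{10}$$
Fix such a $\lambda\le\beta$ with $\log(1/\lambda)\ge6$ and $\operatorname{arsinh}\sqrt\lambda\ge2\lambda\log(1/\lambda)$.

We use one fact about jointly Gaussian vectors with finite mutual information. If one of them has dimension $D$, their information density has variance at most $D$. Indeed, in canonical coordinates it is a sum of independent terms whose variances are the squared canonical correlations.

**Lower bound.** Let $V$ attain $m=m(\epsilon)$, and take $\omega$ from Lemma 2. Let $\Pi$ project onto the first $D_1$ eigenvectors of $\Sigma$. Write $f=f^0+f^1$, where $f^0\sim\mathcal N(0,\Sigma-\lambda\Pi)$ and $f^1\sim\mathcal N(0,\lambda\Pi)$ are independent. Then
$$\mathcal I_0:=I(f^0;y)=\mathcal I-\tfrac{D_1}2\log(1+\lambda).$$

Put $t=\mathcal I_0-D^{2/3}$ and $A_x=\{y:p(y\mid f^0=x)\ge e^tp(y)\}$. Chebyshev's inequality gives $\Pr[y\notin A_{f^0}]\le D^{-1/3}$. For each fixed $y$, Markov's inequality gives $\Pr_{f^0}[y\in A_{f^0}]\le e^{-t}$. Hence $\mathbb E\,\omega(A_{f^0})\le e^{-t}$.

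Two more applications of Markov's inequality show that, for large $D$, some $x$ satisfies both
$$\omega(A_x)\le De^{-t}\quad\text{and}\quad\mathbb E_{f^1}\big[\operatorname{dist}(P_{x+f^1},V)+P_{x+f^1}(A_x^c)\big]\le\epsilon_1.$$
A nearest point of $V$ to a probability measure has norm at most $2$. Apply Lemma 2 with $A=A_x$ and $r=\lceil(D^2me^{-t})^2\rceil$. The resulting space approximates $P_{x+f^1}$ with mean error at most $\epsilon_1+2/D\le\epsilon_2$.

Pushing measures forward by $y\mapsto\Pi(y-x)$ is linear, contracts $\|\cdot\|_1$, and produces the reference instance. So $r\ge m_0(\epsilon_2)$. By (10),
$$\log m\ge\mathcal I_0+\tfrac16D_1\lambda\log\tfrac1\lambda-o(D)\ge\mathcal I+\tfrac12D_1\lambda-o(D).$$

**Upper bound.** In the eigenbasis, write $f_n=\sqrt{\sigma_n}X_n$ and $y_n=\sqrt{1+\sigma_n}\,Y_n$. The $(X_n,Y_n)$ are independent standard Gaussian pairs with correlations $r_n=\sqrt{\sigma_n/(1+\sigma_n)}$.

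Let $t_n=\sqrt{\lambda/(1+\lambda)}$ for $n\le D_1$, and $t_n=0$ otherwise. Put $a_n=(r_n-t_n)/(1-t_n)\in[0,1)$. We can realize
$$(X_n,Y_n)=\sqrt{a_n}\,(W_n,W_n)+\sqrt{1-a_n}\,(X_n',Y_n'),$$
where the $(X'_n,Y'_n)$ are standard pairs with correlations $t_n$, and $W$ is an independent standard Gaussian vector. Then
$$I(W;X,Y)=\sum_n\frac12\log\frac{1-r_n^2}{(1-a_n)^2(1-t_n^2)}=\mathcal C-D_1\operatorname{arsinh}\sqrt\lambda.$$

Apply (5) to $W$ and the pair $(X,Y)$, with $p_0$ the law of $W$. Take $t=I(W;X,Y)+D^{2/3}$ and $M=\lceil e^{t+D^{2/3}}\rceil$. The law of $(X,Y)$ is then within $o(1)$ of an average of $M$ conditional laws given $W=w_\ell$.

After separate affine changes of $X$ and $Y$, each conditional law is the reference instance together with independent coordinates. Its density is therefore within $\epsilon/2$ in $L^1$ of a sum of $m_0(\epsilon/2)$ products of a function of $X$ and a function of $Y$. Averaging these sums and dividing by the density of $X$ gives (1). By (10),
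$$\log m(\epsilon)\le\log M+\log m_0(\epsilon/2)\le\mathcal C-\tfrac12D_1\operatorname{arsinh}\sqrt\lambda+o(D).\qquad∎$$

### A.7 Proof of Theorem 3

Put $\delta=\sqrt\lambda$, so that $\sqrt{N\mathcal I}=\Theta(N\delta)$.

**Upper bound in (a).** We factor the kernel through a Markov chain $z\to W\to y$.

- In class (G), let $W\mid z\sim\mathcal N(f,\delta I)$ and $y\mid W\sim\mathcal N(W,(1-\delta)I)$. Let $p_0=\mathcal N(0,\delta I)$.
- In class (R), let $W\in\{\pm1\}^D$ have conditionally independent coordinates with mean $f/\sqrt\delta$. Given $W$, draw the $y_j$ independently from $(1+\sqrt\delta\,W_j^\top\mu_j)q_j$. Let $p_0$ be uniform.

In both cases, $\mathbb E\,\mathrm{KL}(P_{W\mid z}\|p_0)$ and $\mathbb E\,\mathrm{KL}(P_{y\mid W}\|q)$ are $O(N\delta)$. This follows from the Gaussian formula in (G), and from $\mathrm{KL}\le\chi^2$ for each factor in (R).

Apply (5) with $X=(z,y)$, so that
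$$\imath=\log\frac{dP_{W\mid z}}{dp_0}+\log\frac{dP_{y\mid W}}{dq}-\log L_z.$$
The negative part of a log-likelihood ratio has mean at most $1$ under its numerator. Hence $\mathbb E\,\imath_+=O(N\delta)$. By Markov's inequality, the right side of (5) is at most $\epsilon$ for some $t$ and $M$ with $\log M=O(N\delta)$. Finally, each term
$$e^{\imath(w_\ell,z,y)}P_z(dy)=\frac{dP_{W\mid z}}{dp_0}(w_\ell)\,P(dy\mid W=w_\ell)$$
is a nonnegative product.

**Lower bound in (a).** A nonnegative solution of (1) gives a measure $\hat P$ within $\epsilon$ of the law of $(z,y)$. Its density with respect to $\nu\otimes q$ is $\sum_{\ell\le m}\pi_\ell a_\ell(z)b_\ell(y)$, where $a_\ell,b_\ell$ are probability densities and $\sum_\ell\pi_\ell\le2$.

Let $T=f(z)^\top\mu(y)$. Under $P_z$, it has mean $\|f\|^2$ and variance at most $2\|f\|^2$. By Markov's and Chebyshev's inequalities and (3), the event
$$\|f\|^2\le2v,\qquad\sum_\ell\pi_\ell a_\ell\le e^{3v},\qquad\sum_\ell\pi_\ell b_\ell\le e^{3v},\qquad T\ge v/2$$
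has true probability $1-o(1)$. Its $\hat P$-mass is therefore at least $1-\epsilon-o(1)$. So, for a small constant $c$, some component with $\pi_\ell\ge c/m$ gives it probability at least $c$.

Condition that $a_\ell$ on the first two inequalities, and that $b_\ell$ on the third. This gives probability densities $a,b\le e^p$, with $p=\log m+3v+O(1)$, such that
$$\mathbb E_{a\otimes b}T^2\ge cv^2.$$

For any $X$, Jensen's inequality gives $\mathbb E_aX\le p+\log\mathbb E_\nu e^X$, and similarly for $b$ and $q$. Let $S=\mathbb E_aff^\top$, so that $\operatorname{tr}S\le2v$. Take $X=(u^\top f)^2/(8\Lambda\lambda)$ for unit vectors $u$. Then (4) gives $\|S\|\le8\Lambda\lambda(p+1)$.

In both classes $\mathbb E_qe^{u^\top\mu}\le e^{\Lambda^2\|u\|^2}$. Taking $X=\mu^\top S\mu/(8\Lambda^2\|S\|)$ and using (4) again,
$$\mathbb E_{a\otimes b}T^2=\mathbb E_b\,\mu^\top S\mu\le8\Lambda^2\|S\|p+4\Lambda^2\operatorname{tr}S=O(\lambda p^2+v).$$
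Hence $p\ge cv/\sqrt\lambda=cN\delta$. Since $v=o(N\delta)$, we get $\log m=\Omega(N\delta)$.

**Part (b).** Let $\mathcal Z=\{\|f\|^2\le(1+N^{-1/4})v\}$. Fix $\eta>0$, and put $t=(1+\eta)v/2$ and $\tilde L_z=\min(L_z,e^t)$. For $z\in\mathcal Z$, the variable $\log L_z$ has mean at most $(1+o(1))v/2$ and variance $O(v)$ under $P_z$. Thus, uniformly on $\mathcal Z$,
$$\|L_z-\tilde L_z\|_1=o(1),\qquad\|\tilde L_z\|_2^2\le e^t.$$

Pinsker's inequality gives $\|L_z-L_{z'}\|_1\le2\|f-f'\|$. So there are $z_1,\dots,z_J\in\mathcal Z$, with $\log J=O(N\log v)$, such that each $L_z$ with $z\in\mathcal Z$ is within $\epsilon/2$ of some $\tilde L_{z_\ell}$. Let $\mathcal T$ be the absolutely convex hull of the $\tilde L_{z_\ell}$ in $L^2(q)$. Its Gaussian width is at most $\sqrt{2e^t\log(2J)}$.

The $M^*$ bound [19, Theorem 9.4.2] states that, for a bounded subset $\mathcal T$ of a Euclidean space, some subspace $E$ of codimension at most $m$ satisfies $\operatorname{diam}(\mathcal T\cap E)\le C\operatorname{width}(\mathcal T)/\sqrt m$. We apply it in the span of $\mathcal T$. With $m=O(e^tN\log v)$, this diameter is at most $\epsilon/2$.

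For $|U|\le1$, the functional $\langle U,\cdot\rangle$ is then bounded by $\epsilon/2$ on $\mathcal T\cap E$. By Hahn–Banach, its restriction to $E$ has an extension bounded by $\epsilon/2$ on $\mathcal T$. The difference between $\langle U,\cdot\rangle$ and this extension vanishes on $E$, so it is a linear combination of the $m$ functionals defining $E$.

Let $\phi(z)$ list these functionals, evaluated at the $\tilde L_{z_\ell}$ chosen for $z$. The total error is at most $\epsilon$. Letting $\eta\to0$ slowly completes the proof. ∎
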